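# The Complexity of Rational Culpability Measures over Sequences of Business Rule Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A culpability measure tells a company which of its business rules are to blame for inconsistent cases. Corea, Thimm and Delfmann proposed to sum such values over all cases, gave postulates for the result, and showed that two baseline measures are intractable. We show that the postulates themselves force intractability. Every finite-valued measure that is obtained by summation and satisfies rule minimality, consistency, monotony and free formula independence is NP-hard to compute, already for acyclic rules with two premises. If any one of these five requirements is dropped, all remaining postulates can be met in polynomial time. Unless NP ⊆ P/poly, neither preprocessing the rule set nor allowing only one premise per rule helps. For monotone measures that are local and polynomially bounded, whether obtained by summation or not, it is NP-hard to find a rule whose blame is within a factor $N^{1-\varepsilon}$ of the largest, where $N$ is the number of rules. Finally, we give a measure that satisfies all postulates and takes polynomial time whenever only logarithmically many atoms occur as premises with both signs.

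## 1 Introduction

Companies evaluate one shared set of business rules against many cases, each of which supplies its own facts. Consider the following rules for loan applications.

$$
\begin{aligned}
r_1&: \mathit{platinum}\to \mathit{trusted} & r_2&: \mathit{arrears}\to\neg \mathit{trusted}\\
r_3&: \mathit{trusted}\to \mathit{fastTrack} & r_4&: \neg\mathit{trusted}\to \mathit{audit}\\
r_5&: \mathit{fastTrack},\mathit{audit}\to \mathit{escalate}
\end{aligned}
$$

In the case $F_1=\{\mathit{platinum},\mathit{arrears},\neg\mathit{escalate}\}$, the rules $r_1$ and $r_2$ contradict each other. The rule $r_5$ also contradicts a fact, but it fires only because of the first contradiction and should not be blamed. In the case $F_2=\{\mathit{platinum},\mathit{audit},\neg\mathit{escalate}\}$, the same rule is needed for the inconsistency.

To decide which rules should be re-modelled first, Corea, Thimm and Delfmann [4] compute a culpability value in each case and add up the results. They propose postulates for such *Σ-induced* measures and verify them for two baseline measures from [9]. They also prove that these measures lead to NP-complete and #P-complete problems, and they name faster algorithms as future work.

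This leaves open whether a different measure would avoid the difficulty. Hardness results in the area usually concern particular measures, cf. [14,18], and in databases an axiomatic search for tractable alternatives has succeeded [1,15]. There is reason to hope for the same here. Consistency of a rule base is decidable in linear time, and one minimal inconsistent subset is easy to find. Deciding whether a *given* rule belongs to such a subset is hard [4,16], but no postulate demands that every such rule be blamed. We therefore ask two questions:

1. Can any measure satisfy the postulates and be computed efficiently?
2. If not, what has to be given up?

We answer the first question negatively for all finite-valued Σ-induced measures, unless P = NP (Section 3). The cause is the interplay of cases. The monotony postulate speaks only about the largest culpability value, but further cases can make a chosen rule the most culpable one. This turns the postulate into a constraint on individual rules that no efficient measure can obey. Section 3 also treats preprocessing, one-premise rules, classical logic and approximation.

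For the second question, we determine exactly which combinations of the postulates are tractable, assuming P ≠ NP. We also trace the hardness to atoms that are used as premises with both signs (Section 4). Section 2 fixes the notation and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

**Business Rule Bases.** We use the language of [3,4]. A *rule* $r$ has the form $l_1,\dots,l_j\to l_0$ with literals $l_i$ and $j\ge1$. Its *premises* form $\mathit{body}(r)$, and $\mathit{head}(r)=l_0$. A *fact* is a literal, regarded as its own head. We identify $\neg\neg a$ with $a$.

A *case* is a finite set of facts without a complementary pair. We exclude contradictory facts because no rule could be blamed for them. A *rule base* $\mathcal B=F\cup R$ consists of a case $F$ and a finite rule set $R$. It is *inconsistent* if forward chaining derives a complementary pair, which can be tested in linear time [5].

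A rule set is *acyclic* if the graph on literals with arcs from premises to heads is acyclic. An atom $a$ is *two-sided* in $R$ if both $a$ and $\neg a$ occur as premises.

We write $\mathsf{MI}(\mathcal B)$ for the set of minimal inconsistent subsets of $\mathcal B$. An element in none of them is *free*. A free element remains free in every subset that contains it.

**Proposition 1.** *Let $M\in\mathsf{MI}(\mathcal B)$. The premises of all rules in $M$ are derivable from $M$, and the heads of the elements of $M$ are distinct. They contain exactly one complementary pair, called the* conflict *of $M$. Every head outside the conflict is a premise of a rule in $M$.*

**Example 1.** For the rules of Section 1, the only minimal inconsistent subset in case $F_1$ is $\{\mathit{platinum},\mathit{arrears},r_1,r_2\}$. In case $F_2$ it is $F_2\cup\{r_1,r_3,r_5\}$. The only two-sided atom is $\mathit{trusted}$.

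**Culpability Measures for Multisets of Rule Bases.** A multiset $\mathcal M=(R;F_1,\dots,F_m)$ stands for the rule bases $\mathcal B_i=F_i\cup R$. Cases may repeat. A rule is free in $\mathcal M$ if it is free in every $\mathcal B_i$, and $\mathcal M\cup\{r\}$ results from adding $r$ to $R$.

A *culpability measure* assigns a finite value $\mathcal C^m(\mathcal M,r)\ge0$ to each $r\in R$. We write $\hat V(\mathcal M)$ for the largest value, with $\hat V(\mathcal M)=0$ if $R$ is empty. The following requirements are those of [4].

- **Summation (Σ).** $\mathcal C^m(\mathcal M,r)=\sum_i\mathcal C(\mathcal B_i,r)$ for a function $\mathcal C$ on single rule bases.
- **Rule Symmetry (RS).** The values do not depend on the order of the cases.
- **Rule Minimality (RM).** Rules that are free in $\mathcal M$ have value 0.
- **Consistency (CO).** $\hat V(\mathcal M)=0$ iff all $\mathcal B_i$ are consistent.
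- **Monotony (MO).** $\hat V(\mathcal M\cup\{r\})\ge\hat V(\mathcal M)$.
- **Free Formula Independence (IN).** If $r$ is free in $\mathcal M\cup\{r\}$, then $\hat V(\mathcal M\cup\{r\})=\hat V(\mathcal M)$.
- **Distribution (DIS).** $\sum_r\mathcal C^m(\mathcal M,r)=\sum_i\mathcal I(\mathcal B_i)$ for some inconsistency measure $\mathcal I$, that is, some non-negative function on rule bases.
- **Upper Bound (UB).** $\hat V(\mathcal M)\le\sum_i\mathcal I(\mathcal B_i)$ for the same $\mathcal I$.
- **Fact Minimality (FM).** Facts have value 0.

We give facts the value 0 throughout, so FM always holds. Also, Σ implies RS and DIS implies UB.

**Definition 1 (Rational Measure).** A culpability measure is *rational* if it satisfies Σ, RM, CO, MO and IN.

The baseline measures are rational [4]. They are given by $\mathcal C_\#(\mathcal B,r)=|\{M\in\mathsf{MI}(\mathcal B):r\in M\}|$ and $\mathcal C_D=\min(1,\mathcal C_\#)$. A rational measure need not be computable or invariant under renaming of atoms.

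Unlike [4], we do not admit the value ∞. Otherwise MO and IN could be met trivially, by assigning ∞ to the rules of one minimal inconsistent subset in each inconsistent case.

## 3 Intractability of Rational Culpability Measures

In this section, hardness refers to polynomial-time Turing reductions.

### 3.1 From the largest value to individual rules

On a single rule base, MO and IN are weak. They hold as soon as the largest value is 1 for every inconsistent base, no matter which rule receives it. Over several cases they become much stronger.

**Definition 2 (Isolating Case).** A case $F_0$ *isolates* $r$ in $R$ if $F_0\cup\{r\}$ is inconsistent and all other rules of $R$ are free in $F_0\cup R$.

**Example 2.** The case $\{\mathit{trusted},\neg\mathit{fastTrack}\}$ isolates $r_3$ in the rule set of Section 1.

Enough copies of an isolating case make $r$ the most culpable rule, so that MO applies to $r$ itself. The device resembles the overwhelming-majority arguments for scoring rules in social choice [19].

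**Proposition 2.** *Let $\mathcal C$ induce a rational measure, let $r\in R\subseteq R'$, and suppose that some case isolates $r$ in $R'$. Then $\mathcal C(F\cup R,r)\le\mathcal C(F\cup R',r)$ for every case $F$.*

### 3.2 Hardness of all rational measures

Let $D$ be a circuit of binary AND and OR gates with output gate $o$. Its inputs are the literals over variables $x_1,\dots,x_k$, together with some *parameter* atoms. Every Boolean circuit can be brought into this form by De Morgan's laws, at twice the size. A set $\Pi$ specifies the true parameters.

**Definition 3 (Circuit Rule Set).** The rule set $R_D$ has one atom for each gate and each wire of $D$, and consists of

- a *choice rule* $c_l\to l$ for each literal $l$ over $x_1,\dots,x_k$, where $c_l$ is a new atom;
- a rule $u\to e$ for each wire $e$ that leaves a gate or input $u$;
- a rule $e,e'\to g$ for each AND gate $g$ with incoming wires $e,e'$;
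- rules $e\to g$ and $e'\to g$ for each OR gate $g$ with incoming wires $e,e'$.

The case $F_\Pi$ consists of $\Pi$, the literal $\neg o$ and all atoms $c_l$. For an assignment $w$, the set $R_w$ omits from $R_D$ the choice rules of the literals that $w$ makes false. If $r$ is the choice rule of $l$, then $R[r]$ omits from $R_D$ the choice rule of $\neg l$. For all other rules, $R[r]=R_D$.

The use of complementary literals as choices follows the NP-hardness proof in [4]. That proof hides one designated rule, which a measure is at liberty to ignore. The sets $R[r]$ allow us to hide whichever rule the measure decides to blame.

**Proposition 3.** *The following hold for all $D$ and $\Pi$.*

1. *Every rule of $R_D$ is isolated in $R_D$ by some case.*
2. *If $D$ is unsatisfiable under $\Pi$, then every $r\in R_D$ is free in $F_\Pi\cup R[r]$.*
3. *If $w$ satisfies $D$ under $\Pi$, then $F_\Pi\cup R_w$ is inconsistent, and $R_w\subseteq R[r]$ for all $r\in R_w$.*

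Together with Proposition 2, this gives our main result.

**Theorem 1.** *Let $\mathcal C$ induce any rational measure.*

1. *Deciding whether $\mathcal C(\mathcal B,r)>0$ is NP-hard, even for acyclic rule sets with at most two premises per rule. Satisfiability of a circuit of size $s$ with $k$ variables reduces to $O(s+k)$ such tests, on rule bases with $O(s+k)$ elements and at most $k$ two-sided atoms.*
2. *Unless NP ⊆ P/poly, rule sets cannot be preprocessed, even in unlimited time, into data structures of polynomial size from which this test is answered in polynomial time for every case.*

In particular, no rational measure can be approximated within any multiplicative factor in polynomial time, unless P = NP. The second part is a non-compilability statement in the spirit of [2]. It shows that sharing one rule set among all cases does not help. Its assumption holds unless the polynomial hierarchy collapses [11].

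The examples and the synthetic data in [4] use only one premise per rule. With such rules, a choice cannot be hidden in the same way, since the first rule of a chain takes part in the contradictions further along it. We instead join two chains, each encoding a satisfying assignment, and let the measure decide which one to blame. The blamed chain then serves as advice for deciding the formula of the other.

**Theorem 2.** *Unless NP ⊆ P/poly, there is no rational measure for which $\mathcal C(\mathcal B,r)>0$ can be decided in polynomial time on acyclic rule sets with one premise per rule.*

The chains use the reduction to paths with forbidden pairs [7]. The advice is selected by the halving argument of Ko [12], cf. also [8].

The method also applies in classical logic, the usual setting of culpability measures [10]. Let $R$ consist of arbitrary propositional formulas, let cases be as before, and read inconsistency classically.

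**Theorem 3.** *For every rational measure on propositional formulas, deciding whether $\mathcal C(\mathcal B,r)>0$ is $\Sigma_2^p$-hard.*

For $\mathcal C_D$, the test lies in NP for rule bases and in $\Sigma_2^p$ for formulas, cf. [4,13]. Thus the lower bounds of Theorems 1 and 3 cannot be raised.

### 3.3 Approximation and measures beyond summation

An auditor may only want a rule that is nearly the most culpable one. The auditor may also accept approximate monotony, or a measure that is not a sum. We cover these relaxations by three conditions.

- **Locality (LO).** Deleting a case in which $r$ is free does not change the value of $r$. If there are no cases, all values are 0.
- **Polynomial Bounds (PB).** There is a constant $c$ with the following property. If $\mathcal M$ consists of $m$ inconsistent cases with at most $n$ non-free rules each, where $n\ge2$, then the values sum to at least $m/n^c$. If moreover $m=1$, no value exceeds $n^c$.
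- **Approximate Monotony (MO$_a$).** Enlarging the rule set to one with $N$ rules lowers $\hat V$ by a factor of at most $N^a$.

Here MO$_0$ is MO, and LO follows from Σ and RM. Condition PB follows from DIS whenever $\mathcal I$ lies between $n^{-c}$ and $n^c$ on the inconsistent bases in question. The measure induced by $\mathcal C_D$ satisfies LO, PB and MO.

**Theorem 4.** *Let $a,b\ge0$ be constants with $a+b<1$, and let a culpability measure satisfy LO, PB and MO$_a$. Given a multiset with $N$ rules, it is NP-hard*

1. *to compute a number between $\hat V/N^b$ and $\hat V$, and*
2. *to find a rule of value at least $\hat V/N^b$.*

*This holds for acyclic rule sets with at most three premises per rule.*

The proof arranges the cases like the lines of an affine plane. Many cases then share one hidden rule, while the visible contradictions are spread over different rules. We will see in Section 4.1 that the condition $a+b<1$ cannot be relaxed to $a+b\le1$.

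## 4 Tractable Culpability Measures

### 4.1 Giving up one requirement

Order all facts and rules by their encodings. Given an inconsistent base $\mathcal B$, scan its elements in decreasing order and delete each one whose removal preserves inconsistency. Let $\rho(\mathcal B)$ be the smallest rule that remains. We define five measures, with all unspecified values equal to 0.

- $\mathcal C_1(\mathcal B,r)=1$ if $\mathcal B$ is inconsistent and $r=\rho(\mathcal B)$.
- $\mathcal C_2(F\cup R,r)=|R|!\cdot\mathcal C_1(F\cup R,r)$.
- $\mathcal C_3(F\cup R,r)=1$ if $F\cup R$ is inconsistent and $r$ is the smallest rule of $R$.
- $\mathcal C_4(F\cup R,r)=1$ if $F\cup\{r\}$ is inconsistent.
- $\mathcal C_5^m(\mathcal M,r)$ is the number of inconsistent cases if $r$ is the smallest of the rules $\rho(\mathcal B_i)$.

The first four are extended to multisets by summation. They and $\mathcal C_5^m$ serve to locate the boundary of tractability.

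**Theorem 5.** *Each of the five measures is computable in polynomial time. Each satisfies all nine requirements of Section 2, except possibly for MO, IN, RM, CO and Σ, respectively. Hence, if P ≠ NP, a set of these requirements is met by a polynomial-time measure iff it does not contain all of Σ, RM, CO, MO and IN.*

Restricted to single cases, $\mathcal C_1$ satisfies MO as well. So Theorem 1 really depends on having several cases.

The measure $\mathcal C_1$ also shows that Theorem 4 is sharp. If $q$ cases are inconsistent, its values sum to $q$, so $q/N\le\hat V\le q$. It therefore satisfies LO, PB and MO$_1$, which settles $(a,b)=(1,0)$. Its most culpable rule has $\mathcal C_D$-value at least $q/N$, while no rule has more than $q$. This settles $(a,b)=(0,1)$.

### 4.2 Restricting the premises

All requirements can be kept if few atoms are two-sided. The idea is to blame the rules that draw the contradictory conclusions.

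**Definition 4 (Closing Rule).** A rule $r$ is *closing* in $\mathcal B$ if it belongs to some $M\in\mathsf{MI}(\mathcal B)$ whose conflict contains $\mathit{head}(r)$. Let $\mathcal C_{cl}(\mathcal B,r)$ be 1 for closing rules and 0 otherwise. Let $\mathcal I_{cl}(\mathcal B)$ be the number of closing rules.

**Example 3.** In Example 1, the rules $r_1$ and $r_2$ are closing in case $F_1$. In case $F_2$, only $r_5$ is closing.

**Theorem 6.** *The measure induced by $\mathcal C_{cl}$ satisfies all nine requirements. DIS holds for $\mathcal I_{cl}$, which vanishes exactly on consistent bases, is monotone, and is unaffected by free elements.*

*If $R$ has $k$ two-sided atoms, all values for a case $F$ can be computed in time $O(2^k\,|R|\,s)$, where $s$ is the length of $F\cup R$. Each value can also be obtained from one satisfiability test for a circuit of polynomial size with $k$ variables.*

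For rule sets without negated premises, such as those of the synthetic data in [4], this is quadratic time per case. By contrast, $\mathcal C_D$ is NP-hard even without negated premises. With facts $u,\neg v$ and one positive rule per arc of a digraph, a rule is non-free iff its arc lies on a simple path from $u$ to $v$. Deciding this is NP-complete [6]. So hardness of freeness alone does not exclude tractable rational measures.

Theorems 1 and 6 match. Up to polynomial factors, the easiest rational measure on rule sets with $k$ two-sided atoms is exactly as hard as satisfiability of circuits with $k$ variables. Table 1 summarizes the measures.

| Measure | Σ | RM | CO | MO | IN | Complexity |
|---|---|---|---|---|---|---|
| any rational measure | ✓ | ✓ | ✓ | ✓ | ✓ | NP-hard |
| $\mathcal C_{cl}$ | ✓ | ✓ | ✓ | ✓ | ✓ | $2^k\cdot$ polynomial |
| $\mathcal C_1$ | ✓ | ✓ | ✓ | – | ✓ | polynomial |
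| $\mathcal C_2$ | ✓ | ✓ | ✓ | ✓ | – | polynomial |
| $\mathcal C_3$ | ✓ | – | ✓ | ✓ | ✓ | polynomial |
| $\mathcal C_4$ | ✓ | ✓ | – | ✓ | ✓ | polynomial |
| $\mathcal C_5^m$ | – | ✓ | ✓ | ✓ | ✓ | polynomial |

**Table 1.** Requirements and complexity. A dash marks the requirement that is given up, and $k$ is the number of two-sided atoms.

## 5 Conclusion

The intractability observed in [4] cannot be removed by a better choice of measure. It follows from summation and four postulates, for all finite-valued measures. For local and polynomially bounded measures, it also survives substantial approximation of monotony and of the result. Tool builders can either give up one requirement or limit the number of two-sided atoms, and in the latter situation closing rules meet all postulates efficiently.

Two questions remain open. We do not know whether Theorem 2 already follows from P ≠ NP, or whether PB can be omitted from Theorem 4 for rational measures.

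## Appendix A: Proofs of Technical Results

**Proof of Proposition 1.** Run forward chaining in $M$ one element at a time, applying only elements whose head is new. Stop when a complementary pair first appears. The applied elements form an inconsistent set, so by minimality they are all of $M$. Hence all premises are derivable and the heads are distinct. The only complementary pair consists of the last head and its complement. If a head outside this pair were not a premise, its element could be deleted without restoring consistency. ∎

**Proof of Proposition 2.** Let $F_0$ isolate $r$ in $R'$. It then isolates $r$ in every subset of $R'$ containing $r$. By induction we may therefore assume $R'=R\cup\{r'\}$ with $r'\notin R$.

First consider $F_0$ as the only case. By RM, all rules other than $r$ have value 0, both for $R$ and for $R'$. By CO, the value $\gamma=\mathcal C(F_0\cup R,r)$ is positive. Since $r'$ is free, IN gives $\mathcal C(F_0\cup R',r)=\gamma$.

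All values are finite, so there is an integer $t$ such that $t\gamma$ exceeds every value in $F\cup R$ and in $F\cup R'$. Let $\mathcal M$ have the rule set $R$, one copy of $F$ and $t$ copies of $F_0$. By Σ, the rule $r$ has the largest value in $\mathcal M$ and in $\mathcal M\cup\{r'\}$. Thus
$$\hat V(\mathcal M)=t\gamma+\mathcal C(F\cup R,r),\qquad \hat V(\mathcal M\cup\{r'\})=t\gamma+\mathcal C(F\cup R',r).$$
The claim follows from MO. ∎

**Proof of Proposition 3.**

*Part 1.* Take $F_0=\mathit{body}(r)\cup\{\neg\mathit{head}(r)\}$. This is a case, and $F_0\cup\{r\}$ is inconsistent.

No choice rule other than $r$ can fire, since each has a private premise. All remaining rules have positive gate or wire atoms as heads. Hence the only complementary pair derivable from $F_0\cup R_D$ is $\{\mathit{head}(r),\neg\mathit{head}(r)\}$.

Moreover, $r$ is the only rule with its head that can fire. This needs checking only for an OR gate, where the other incoming wire is neither a fact nor downstream of one. Likewise, $\neg\mathit{head}(r)$ and the premises of $r$ are obtainable only as facts, because the circuit is acyclic and no other choice rule fires. So every inconsistent subset contains $F_0\cup\{r\}$, and all other rules are free.

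*Part 2.* Suppose that $r\in M\in\mathsf{MI}(F_\Pi\cup R[r])$. The conflict of $M$ is $\{x_j,\neg x_j\}$ for some $j$, or $\{o,\neg o\}$.

In the first situation, $M$ contains both choice rules for $x_j$ and their premises. By minimality it contains nothing else. Then $r$ is a choice rule whose opposite belongs to $R[r]$, contrary to the definition of $R[r]$.

In the second situation, the input literals derived in $M$ contain no complementary pair, by Proposition 1. Extend them to an assignment. By induction along $D$, every gate and wire derived in $M$ is true under this assignment and $\Pi$. In particular $o$ is true, so $D$ is satisfiable.

*Part 3.* Forward chaining in $F_\Pi\cup R_w$ evaluates $D$ at $w$ and derives $o$, which contradicts $\neg o$. If $R_w$ contains the choice rule of $l$, it omits that of $\neg l$. Hence $R_w\subseteq R[r]$ for all $r\in R_w$. ∎

**Proof of Theorem 1.** We claim that
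$$D\text{ is satisfiable under }\Pi\iff \mathcal C(F_\Pi\cup R[r],r)>0\text{ for some }r\in R_D.\tag{1}$$

If $D$ is unsatisfiable, all these values vanish by Proposition 3(2) and RM.

Suppose that $w$ satisfies $D$. By Proposition 3(3) and CO, some $r\in R_w$ has $\mathcal C(F_\Pi\cup R_w,r)>0$. We have $R_w\subseteq R[r]\subseteq R_D$, and by Proposition 3(1) some case isolates $r$ in $R[r]$. Proposition 2 now gives $\mathcal C(F_\Pi\cup R[r],r)>0$. This proves (1).

The right side of (1) can be tested without knowing $w$. The set $R_D$ is acyclic and has $O(s+k)$ rules with at most two premises each. Only $x_1,\dots,x_k$ can be two-sided. This proves the first part.

For the second part, introduce a parameter $p_\kappa$ for each of the $O(k^3)$ clauses $\kappa$ with at most three literals over $x_1,\dots,x_k$. Let $D_k$ compute $\bigwedge_\kappa(p_\kappa\vee\kappa)$. A 3-CNF formula is satisfiable iff $D_k$ is satisfiable when $\Pi$ contains the parameters of exactly those clauses that are absent from the formula.

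The $2k+1$ different rule sets $R[r]$ depend only on $k$, and the formula affects only the case $F_\Pi$. Their data structures therefore form advice of polynomial length from which (1) decides 3-SAT. ∎

**Proof of Theorem 2.** We view one-premise rules as arcs between literals. Let $\varphi$ be a 3-CNF formula with $k$ variables and $h\ge1$ clauses. Introduce atoms $u_0,\dots,u_{k+h}$, and an atom $y_\omega$ for each occurrence $\omega$ of a literal in a clause. Build the following acyclic graph.

- For each variable $x_j$ and each truth value, add a path from $u_{j-1}$ to $u_j$. It passes through one new atom and then through the atoms $y_\omega$ of all occurrences that this value falsifies.
- For each occurrence $\omega$ in clause number $j$, add the path $u_{k+j-1}\to\neg y_\omega\to u_{k+j}$.

A path from $u_0$ to $u_{k+h}$ chooses an assignment and one occurrence per clause. It contains no complementary pair iff all chosen occurrences are true. We call such a path *valid*. A valid path exists iff $\varphi$ is satisfiable.

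Make two copies $G^1_\varphi$ and $G^2_\varphi$ over disjoint alphabets, with start atoms $u_0^1$ and $u_0^2$. Replace the final vertex by a new atom $z$ in the first copy and by $\neg z$ in the second. Fix the case $F=\{u_0^1,u_0^2\}$. For each satisfiable $\varphi$, fix valid paths $P^i_\varphi\subseteq G^i_\varphi$ for $i=1,2$.

Say that $P^i_\varphi$ *accepts* a formula $\psi$ if some rule of $P^i_\varphi$ has positive value in $F\cup P^i_\varphi\cup G^{3-i}_\psi$.

*Only satisfiable formulas are accepted.* By RM, a rule of positive value lies in a minimal inconsistent subset $M$. The path $P^i_\varphi$ is valid, so the conflict of $M$ is either $\{z,\neg z\}$ or lies within $G^{3-i}_\psi$. In the latter situation the rules of $P^i_\varphi$ are not needed, contrary to minimality. So $M$ contains a complete path through $G^{3-i}_\psi$. This path is valid by Proposition 1.

*If $\varphi$ and $\psi$ are satisfiable, then $P^1_\varphi$ accepts $\psi$ or $P^2_\psi$ accepts $\varphi$.* The base $F\cup P^1_\varphi\cup P^2_\psi$ is inconsistent. By CO, one of its rules $r:l\to l'$ has positive value. Assume $r\in P^1_\varphi$, the other situation being symmetric.

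Consider the case $\{l,\neg l'\}$ with the rule set $P^1_\varphi\cup G^2_\psi$. The literal $\neg l'$ is not a premise there, so only the rules of $P^1_\varphi$ from $l$ onwards fire. The only minimal inconsistent subset is $\{l,\neg l',r\}$. Hence this case isolates $r$. By Proposition 2, the value of $r$ stays positive when $P^2_\psi$ is enlarged to $G^2_\psi$.

*Choosing the advice.* Let $S$ be a nonempty set of satisfiable formulas of length $n$. One of the two alternatives above holds for at least half of the pairs in $S\times S$. By averaging, a single path $P^i_\varphi$ with $\varphi\in S$ accepts at least half of $S$.

Start with all satisfiable formulas of length $n$, of which there are at most $2^n$. Repeatedly choose such a path and remove the formulas that it accepts. After at most $n+1$ rounds, none is left.

A formula of length $n$ is thus satisfiable iff one of at most $n+1$ fixed paths accepts it. A polynomial-time test for positive values would put 3-SAT in P/poly. ∎

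**Proof of Theorem 3.** The proof of Proposition 2 does not use the form of the rules, so it applies here. We reduce from the $\Sigma_2^p$-complete problem of deciding $\exists x\,\forall y\,\psi(x,y)$ [17].

Let $R$ consist of the choice formulas $c_l\to l$ for the literals $l$ over $x$, and the formula $\theta=g\to(\neg\psi\wedge u)$. Here $g$, $u$ and all $c_l$ are new atoms. Let $F$ consist of $g$ and all $c_l$. Define $R_w$ and $R[r]$ as in Definition 3. We verify the three statements of Proposition 3.

1. The case $\{c_l,\neg l\}$ isolates $c_l\to l$, and $\{g,\neg u\}$ isolates $\theta$. Indeed, the antecedent of each other formula is an atom that occurs nowhere else in the base. It can be set to false, so that formula is free.

2. Suppose that the quantified formula is false and that $r\in M\in\mathsf{MI}(F\cup R[r])$. If $M$ contains two opposite choice formulas and both antecedents, it consists of these four elements. This is impossible by the definition of $R[r]$. Otherwise, the literals $l$ with both $c_l$ and $c_l\to l$ in $M$ extend to an assignment $w$. Choose $y$ with $\neg\psi(w,y)$, make $u$ and $g$ true, and make $c_l$ true iff $c_l\in M$. This satisfies $M$, a contradiction. So $r$ is free.

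3. If $\forall y\,\psi(w,y)$ holds, then $F\cup R_w$ is inconsistent, and $R_w\subseteq R[r]$ for all $r\in R_w$.

The proof of (1) now applies unchanged. ∎

**Proof of Theorem 4.** Take a circuit $D$ without parameters and with $k\ge2$ variables. Write $R_D=\{r_0,\dots,r_{P-1}\}$ and $Q=P^c$, where we may assume that the constant $c$ of PB is an integer. Choose a prime $K\ge P$ with
$$K^{1-a-b}>P^2Q^2.$$
Such a prime of magnitude polynomial in $P$ exists by Bertrand's postulate and can be found in polynomial time. For every $N\le KP$ we then have
$$\frac{K}{PQ\,N^a}>Q\,N^b.\tag{2}$$

*Construction.* For $0\le p<P$ and $t\in\mathbb Z_K$, let $r_{p,t}$ be the rule $r_p$ with a new additional premise $g_{p,t}$, called its *guard*. For $S\subseteq R_D$, let $\widetilde S$ contain all $K$ copies of each rule in $S$. For $\alpha,\beta\in\mathbb Z_K$, define the case
$$F_{\alpha,\beta}=F_\emptyset\cup\{g_{p,\alpha+\beta p}:0\le p<P\}.$$
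Each guard belongs to exactly $K$ cases. Two distinct guards share at most one case, because $K$ is prime and $K\ge P$.

A copy whose guard is absent cannot fire and is free. Hence the minimal inconsistent subsets of $F_{\alpha,\beta}\cup\widetilde S$ are those of $F_\emptyset\cup S$, with each rule replaced by its active copy and the guard of that copy. In particular, each case has at most $P$ non-free rules.

Let $\mathcal M_{p,t}$ have the rule set $\widetilde{R[r_p]}$ and the $K$ cases that contain $g_{p,t}$. It has $N\le KP$ rules. Every rule other than $r_{p,t}$ is non-free in at most one of these cases. By LO and PB,
$$\mathcal C^m(\mathcal M_{p,t},r)\le Q\quad\text{for all }r\ne r_{p,t}.\tag{3}$$

*If $D$ is unsatisfiable,* then $r_{p,t}$ is free in $\mathcal M_{p,t}$ by Proposition 3(2), and it has value 0 by LO. So $\hat V(\mathcal M_{p,t})\le Q$ for all $p,t$. Since $k\ge2$, the set $R[r_p]$ contains two opposite choice rules. All cases are therefore inconsistent, and PB gives $\hat V(\mathcal M_{p,t})>0$.

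*If $w$ satisfies $D$,* consider the rule set $\widetilde{R_w}$ with all $K^2$ cases. Each case is inconsistent, so by PB the values sum to at least $K^2/Q$. Some $r_{p,t}\in\widetilde{R_w}$ thus has value at least $K/(PQ)$.

By LO, this value is unchanged when we delete the cases that lack $g_{p,t}$. Enlarging the rule set to $\widetilde{R[r_p]}$ then yields $\mathcal M_{p,t}$. By MO$_a$ and (2),
$$\hat V(\mathcal M_{p,t})\ge\frac{K}{PQ\,N^a}>Q\,N^b.$$

*Deciding satisfiability.* Run the assumed algorithm on all $KP$ multisets $\mathcal M_{p,t}$. For the first problem, $D$ is satisfiable iff some answer exceeds $Q$. For the second, $D$ is satisfiable iff the answer for some $\mathcal M_{p,t}$ is $r_{p,t}$. Indeed, if $D$ is unsatisfiable, this rule has value $0<\hat V/N^b$ and is never admissible. If $D$ is satisfiable, then by (3) it is the only admissible answer for the pair $(p,t)$ found above. ∎

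**Proof of Theorem 5.** The scan returns the least inconsistent subset in the order that compares two sets by the largest element in which they differ. This subset is minimal inconsistent, and it contains a rule because the facts are consistent. Hence $\rho(\mathcal B)$ is non-free, depends only on $\mathsf{MI}(\mathcal B)$, and is computable in polynomial time. All five measures are therefore computable in polynomial time.

Let $q$ be the number of inconsistent cases. Adding a rule does not decrease $q$. Adding a free rule changes neither $q$ nor any $\rho(\mathcal B_i)$.

- For $\mathcal C_1$, these observations give RM, CO and IN.
- For $\mathcal C_2$, RM and CO are inherited from $\mathcal C_1$. With $N$ rules, $\hat V\le N!\,q$. After a new rule is added, the values of the $N+1$ rules sum to at least $(N+1)!\,q$. The largest is then at least $N!\,q$, which gives MO.
- For $\mathcal C_3$ and $\mathcal C_5^m$ we have $\hat V=q$, which gives CO, MO and IN. The measure $\mathcal C_5^m$ blames only a non-free rule, which gives RM.
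- For $\mathcal C_4$, a positive value implies that the rule is non-free, and values do not depend on other rules. This gives RM, MO and IN.

All five measures satisfy RS and FM. The Σ-induced ones satisfy DIS with $\mathcal I(\mathcal B)=\sum_r\mathcal C_j(\mathcal B,r)$. The measure $\mathcal C_5^m$ satisfies DIS with the drastic measure, which is 1 on inconsistent bases and 0 otherwise. UB follows.

A set of requirements that omits one of the five is thus met by the corresponding measure. A set that contains all five is covered by Theorem 1. ∎

**Proof of Theorem 6.** Closing rules are non-free. Every minimal inconsistent subset contains a closing rule, since its conflict cannot consist of two facts.

The set of closing rules depends only on $\mathsf{MI}(\mathcal B)$. This family can only grow when elements are added, and it is unchanged when a free element is added. This gives RM, CO, MO, IN and the stated properties of $\mathcal I_{cl}$. The remaining requirements hold by construction.

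For the algorithm, let $\sigma$ choose one literal for each two-sided atom. Let $\Lambda_\sigma$ consist of the chosen literals and all premises over other atoms. This set contains no complementary pair. For a rule $r$ with head $l$, define
$$\mathcal B_{r,\sigma}=\{r\}\cup\bigl\{e\in\mathcal B:\mathit{head}(e)\in(\Lambda_\sigma\cup\{\neg l\})\setminus\{l\}\bigr\}.$$
We claim that $r$ is closing iff $\mathcal B_{r,\sigma}$ is inconsistent for some $\sigma$.

The only possible complementary pair among the heads of $\mathcal B_{r,\sigma}$ is $\{l,\neg l\}$, and only $r$ has head $l$. So every minimal inconsistent subset of $\mathcal B_{r,\sigma}$ shows that $r$ is closing.

Conversely, let $M$ show that $r$ is closing. By Proposition 1, no other element of $M$ has head $l$. The heads outside $\{l,\neg l\}$ are premises and contain no complementary pair. They therefore lie in $\Lambda_\sigma$ for a suitable $\sigma$, and then $M\subseteq\mathcal B_{r,\sigma}$. This proves the claim.

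Testing all $2^k|R|$ bases in linear time gives the stated bound. For fixed $r$, the test for a given $\sigma$ takes polynomial time. It is therefore computed by a circuit of polynomial size whose $k$ variables encode $\sigma$, and this circuit is satisfiable iff $r$ is closing. ∎
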